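# INADMISSIBILITY OF EMPIRICAL LIKELIHOOD IN GENERIC OVERIDENTIFIED MODELS WITH FINITE SUPPORT

Claude

*Autonomous unpublished manuscript*

We ask how close the empirical likelihood (EL) estimator of a parameter can come to a Bayes estimator, when the prior is arbitrary and may change with the sample size $n$. The sample space is finite, and the estimating equations are smooth and identify the parameter at every distribution in the model. The loss is smooth, strictly convex and additive over coordinates. Suppose that there are more equations than parameters. Then, for Lebesgue-almost all values of the estimating functions, the smallest attainable distance, uniformly over empirical distributions near a generic interior point of the model, is of exact order $1/n$. It follows that the EL estimator is inadmissible for every large $n$, even when the parameter is scalar. The same holds after any continuous bias correction of order $1/n$ computed from the EL weights. The main tool is a converse to Laplace's expansion that requires no regularity of the prior.

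**1. Introduction.** Let $X_1,\dots,X_n$ be i.i.d., and let $\theta\in\mathbb R^K$ be defined by $J$ estimating equations $\mathrm E\,u(X,\theta)=0$. The empirical likelihood estimator of $\theta$ ([15] and [16]) maximizes the multinomial likelihood over the distributions that satisfy the equations. Its main use is in the overidentified case $J>K$. There it is efficient and, after bias correction, higher-order efficient [14].

Grendár and Judge [7] proposed a Bayesian justification. They argued that the posterior concentrates on the $L$-projection of the sampling distribution, whether or not the model is correct. EL is then an asymptotic form of the maximum a posteriori probability (MAP) estimator. Other Bayesian treatments of EL and its relatives are given in [1], [10] and [17].

This leaves open whether EL is a Bayes procedure and, if not, how near to one it is. The posterior mode cannot settle the matter, since it depends on a reference measure. We therefore compare EL with Bayes rules under smooth, strictly convex losses, such as squared error. As in [1] and [3], the sample space is finite. The parameter is assumed to be identified throughout the model.

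For generic overidentified equations we show that a smooth prior brings the Bayes rule within $O(1/n)$ of EL, and that no sequence of priors does better in order (Theorems 2.2 and 2.4). The distance is taken over a fixed neighborhood of empirical distributions, so it includes samples that violate the equations. Hence, for every large $n$, some estimator has smaller risk than EL at every fully supported distribution of the model, and no larger risk at the others. "Generic" refers to the values of the estimating functions at one parameter point; their derivatives are arbitrary. For a mean estimated under one known moment, genericity is replaced by an explicit condition (Theorem 2.3).

The closest exact results point the other way. Stepwise Bayes arguments establish the admissibility of nonparametric estimators such as the empirical distribution [13], of the Kaplan–Meier estimator [12] and of maximum likelihood in decomposable log-linear models [11]. Priors that match Bayes and maximum likelihood estimators to second order are studied in [5] and [8], and second-order admissibility in [6]. That literature works with smooth priors and expansions under the model. A proof of inadmissibility at a given $n$ must exclude all priors, including singular ones and ones that outweigh the data. Theorem 2.1 does this using only the Bayes estimate of $\theta$.

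We do not treat infinite sample spaces, and we bound neither the size of the risk improvement nor the sample size from which it is available. The generic theorem also does not decide models in which the values of $u$ are tied to its derivatives, such as linear instrumental variables.

1.1. *Organization of the paper.* Section 2.1 describes the argument informally, and Section 2.2 sets up the framework. The converse to Laplace's expansion is proved in Section 2.3. Section 2.4 derives the $1/n$ gap and inadmissibility from two deterministic conditions. These are verified for one known moment in Section 2.5, and for generic estimating equations in Section 2.6.

**2. Bayes rules, $L$-projections and EL.**

2.1. *The approach.* The empirical distributions with a given $L$-projection form locally a flat of dimension $J-K$. The EL estimate is constant along this flat, but the shape of the likelihood is not. A Bayes rule responds to the shape at order $1/n$. A smooth prior can offset only a finite-dimensional family of such responses, and generically the actual response lies outside this family.

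The main work is to show that other priors can do no more. If a Bayes rule follows EL along the flats, its posterior must sit at the $L$-projection. Its prior must also be asymptotically flat on the scale $n^{-1/2}$, in the nuisance directions as well.

2.2. *Framework.* Let $\Delta$ be the set of probability mass functions on $\{x_1,\dots,x_m\}$. Call $q\in\Delta$ *positive* if every $q_i>0$. Products, quotients and logarithms of $m$-vectors are coordinatewise, and a dot denotes their inner product.

Let $\Theta\subset\mathbb R^K$ be compact, and let $u_i(\theta)=u(x_i,\theta)\in\mathbb R^J$ be $C^\infty$ near $\Theta$. Write $\mu'u(\theta)$ for the $m$-vector with entries $\mu'u_i(\theta)$, and put

$$\Phi(\theta)=\Big\{q\in\Delta:\sum_iq_iu_i(\theta)=0\Big\},\qquad \Phi=\bigcup_{\theta\in\Theta}\Phi(\theta),\qquad G(q,\theta)=\sum_iq_i\,\partial_\theta u_i(\theta).$$

Throughout, $p=J-K\ge1$, and we assume identification:

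**(I)** Each $q\in\Phi$ belongs to $\Phi(\theta)$ for exactly one $\theta=\theta(q)$, and $G(q,\theta(q))$ has rank $K$.

By compactness and Taylor's formula, $\theta(q)$ is Lipschitz on $\Phi$. Define

$$N_q=\{\mu\in\mathbb R^J:\mu'G(q,\theta(q))=0\},\qquad r(q,\mu)=q\,\{1+\mu'u(\theta(q))\}.$$

Each $N_q$ has dimension $p$. The $L$-projection $\hat q(r)$ of $r$ maximizes $r\cdot\log q$ over $\Phi$. Put $T(r)=\theta(\hat q(r))$. If the vector $k$ of sample counts is positive, the EL estimate is $T(k/n)$, and $\hat q(k/n)$ gives the EL weights of the support points.

The loss is $\sum_{a=1}^KL_a(\theta_a,t_a)$, where each $L_a$ is $C^\infty$, is minimized at $t_a=\theta_a$ and has $\partial_t^2L_a>0$. Thus $-\partial_tL_a(\theta,t)=(\theta-t)\,\omega_a(\theta,t)$ with $\omega_a$ smooth and positive.

A *prior* is any probability measure $\Pi$ on $\Phi$ that charges the set of positive distributions. Its Bayes rule $\delta=\delta_\Pi(k)$ is determined by

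$$(2.1)\qquad \int(\theta_a(q)-\delta_a)\,\omega_a(\theta_a(q),\delta_a)\prod_iq_i^{k_i}\,\Pi(dq)=0,\qquad 1\le a\le K.$$

In particular, $\delta_a$ is a weighted posterior mean of $\theta_a$, with weights bounded above and away from zero.

LEMMA 2.1. *There are $\eta,c>0$ with the following property. Let $q^*\in\Phi$, $\mu\in N_{q^*}$ and $|\mu|\le\eta$. Let $\xi\in\mathbb R^m$ vanish off the support of $q^*$, with $|\xi|\le1/C$. Then, for all $q\in\Phi$,*

$$(2.2)\qquad \{r(q^*,\mu)+\xi\}\cdot\log(q/q^*)\le-c|q-q^*|^2+C|\xi|\,|q-q^*|.$$

*The sum runs over the support of $q^*$, and $C$ depends on $q^*$ only through a lower bound for its nonzero coordinates.*

PROOF. Put $\theta^*=\theta(q^*)$ and $\ell=1+\mu'u(\theta^*)$, so that $\ell\ge1/2$ for small $\eta$. Since $\log x\le x-1-(\sqrt x-1)^2$,

$$r(q^*,\mu)\cdot\log(q/q^*)\le\mu'\sum_iq_iu_i(\theta^*)-\sum_i\ell_i\big(\sqrt{q_i}-\sqrt{q_i^*}\big)^2.$$

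The first term equals $\mu'\sum_iq_i\{u_i(\theta^*)-u_i(\theta(q))\}$. It is $O(|\mu||q-q^*|^2)$, because $\mu'G(q^*,\theta^*)=0$ and $\theta(\cdot)$ is Lipschitz. The second sum is at least $|q-q^*|^2/8$. This proves (2.2) for $\xi=0$, with $2c$ in place of $c$.

Near $q^*$, the term in $\xi$ is $O(|\xi||q-q^*|)$. Away from $q^*$, the norm of $\log(q/q^*)$ is at most a constant times $|r(q^*,\mu)\cdot\log(q/q^*)|$, so this term is absorbed when $\xi$ is small. □

In particular, $\hat q(r(q,\mu))=q$ for $\mu\in N_q$ with $|\mu|\le\eta$.

A *base point* is a positive $q_0\in\Phi$ such that $\theta_0=\theta(q_0)$ is interior to $\Theta$ and $\Omega=\sum_iq_{0i}u_iu_i'$ is nonsingular. Here and below, $u_i=u_i(\theta_0)$ and $N=N_{q_0}$. By the implicit function theorem, $\Phi$ is near $q_0$ a smooth manifold of dimension $d=m-1-p$, and $\hat q$ and $T$ are unique and smooth near $q_0$.

Let $q(\tau)$ be a chart with $q(0)=q_0$, and let $f(\tau)$ be the first coordinate of $\theta(q(\tau))$. For small $\lambda\in N$, put $r_\lambda=r(q_0,\lambda)$. The function $r_\lambda\cdot\log q(\tau)$ is stationary at $0$. Let $-H_\lambda$ and $C_\lambda$ be its second and third derivatives there, and define

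$$e_\lambda=H_\lambda^{-1}\nabla f(0),\qquad \beta(\lambda)=\tfrac12\sum_{a,b,c}(C_\lambda)_{abc}(e_\lambda)_a(H_\lambda^{-1})_{bc}+\tfrac12\operatorname{tr}\{\nabla^2f(0)H_\lambda^{-1}\}.$$

Both are rational in $\lambda$.

We use the standard Laplace expansion [9]. Suppose that the prior has a smooth density $e^{A(\tau)}$ near $0$. At empirical distribution $r_\lambda$, the posterior mean and variance of $f$ are

$$(2.3)\qquad f(0)+\frac{\beta(\lambda)+\nabla A(0)'e_\lambda}{n}+O(n^{-2})\qquad\text{and}\qquad\frac{\nabla f(0)'e_\lambda}{n}+O(n^{-2}).$$

The same formulas hold uniformly for all $r$ near $q_0$, with coefficients computed at $\hat q(r)$ and smooth in $r$.

We need the following conditions on a base point.

**(F)** If $q\in\Phi(\theta_0)$ and, for every $\mu\in N_q$, all derivatives of $t\mapsto T(q_0+t\,q\,\mu'u)$ vanish at $t=0$, then $q=q_0$.

**(S)** The $d$ coordinates of $e_\lambda$ are linearly independent functions of $\lambda$.

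**(S$^+$)** These coordinates, the constant $1$ and $\beta(\lambda)$ are linearly independent.

A change of chart transforms $e_\lambda$ linearly and, by (2.3), adds to $\beta$ a linear combination of its coordinates. So the conditions do not depend on the chart. Call $q_0$ *rigid* if (F) and (S$^+$) hold.

2.3. *A converse to Laplace's expansion.*

THEOREM 2.1. *Let the base point $q_0$ satisfy (F) and (S). Let $U$ be a small neighborhood of $q_0$ in $\Delta$, and let $\gamma:U\to\mathbb R^K$ be continuous. Suppose that, along some sequence $n\to\infty$, there are priors $\Pi_n$ with*

$$(2.4)\qquad \max_{k/n\in U}\big|\delta_{\Pi_n}(k)-T(k/n)-\gamma(k/n)/n\big|=o(1/n).$$

*Then there is $a\in\mathbb R^d$ such that $\gamma_1(r_\lambda)=\beta(\lambda)+a'e_\lambda$ for all small $\lambda\in N$.*

PROOF. Choose the chart so that $H_0=I$. We pass to subsequences freely.

*Step 1: a deterministic uniqueness statement.* We claim that, for small $\varepsilon>0$, the only $q\in\Phi$ satisfying

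$$(2.5)\qquad \theta(q)=T\big((1-\varepsilon)q_0+\varepsilon q+q\,\mu'u(\theta(q))\big)\quad\text{for all small }\mu\in N_q$$

is $q_0$.

Let $P_\tau$ be the orthogonal projection onto $N_{q(\tau)}$. Let $\Xi(\varepsilon,\tau,\lambda)$ be the first coordinate of the left side minus the right side of (2.5), at $q=q(\tau)$ and $\mu=P_\tau\lambda$. This function is smooth, and $\Xi(\varepsilon,0,\lambda)=0$.

The log-likelihood for the argument of $T$ is a sum of two terms. The term from $(1-\varepsilon)q_0$ is stationary at $0$, and the other is stationary at $\tau$. To first order in $\tau$, the maximizer $x$ therefore satisfies

$$(1-\varepsilon)x+\{H_\lambda-(1-\varepsilon)I\}(x-\tau)=0.$$

Hence $\tau-x=(1-\varepsilon)H_\lambda^{-1}\tau$ to first order, and

$$(2.6)\qquad \nabla_\tau\Xi(\varepsilon,0,\lambda)=(1-\varepsilon)e_\lambda.$$

By (S), finitely many Taylor coefficients of $e_\lambda$ at $0$ span $\mathbb R^d$. The corresponding $\lambda$-derivatives of $\Xi$ then have $\tau=0$ as their only common zero, in a neighborhood that does not depend on small $\varepsilon$.

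If the claim failed, there would thus be solutions $q_j$ of (2.5), with $\varepsilon_j\to0$, converging to some $q\ne q_0$. In the limit, $\theta(q)=\theta_0$. Since $N_q$ varies continuously, all the derivatives in (F) vanish. This contradicts (F).

Fix $\varepsilon$ for which the claim holds and $(1-\varepsilon)q_0+\varepsilon\Delta$ lies in the interior of $U$.

*Step 2: locating the prior.* Choose integer vectors $k^0=(1-\varepsilon)nq_0+O(1)$. Define

$$\sigma_n(dq)=\exp\{k^0\cdot\log(q/q_0)\}\,\Pi_n(dq).$$

Multiply $\Pi_n$ by a constant so that the supremum of the $\sigma_n$-masses of balls of radius $n^{-1/2}$, centered in $\Phi$, equals $1$. Choose such a ball $B_n$ with mass at least $1/2$, and let $q_n$ be its center. A ball of radius $Rn^{-1/2}$ has mass $O(R^m)$ for $R\ge1$. The posterior at counts $k^0+v$ is proportional to $\prod_i q_i^{v_i}\,\sigma_n(dq)$.

We may assume that $q_n\to q^*$. For $\mu\in N_{q^*}$ with $|\mu|\le\eta$, choose integer vectors $v=\varepsilon n\,r(q^*,\mu)+O(1)$ that vanish off the support of $q^*$ and give $k^0+v$ total $n$. On $B_n$ we have $v\cdot\log(q/q^*)=o(n)$. Outside any fixed neighborhood of $q^*$, (2.2) bounds this quantity above by a negative multiple of $n$.

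The posterior therefore concentrates at $q^*$, and the Bayes rule tends to $\theta(q^*)$. By (2.4), $q^*$ satisfies (2.5). Hence $q^*=q_0$.

Write $q_n=q(\tau_n)$, with $\tau_n\to0$. For small $\lambda\in N$, now take $v=\varepsilon n\,r(q_n,P_{\tau_n}\lambda/\varepsilon)+O(1)$. By stationarity, $v\cdot\log(q/q_n)=O(1)$ on $B_n\cap\Phi$. By (2.2), it is at most $O(1)-c\varepsilon n|q-q_n|^2$ on all of $\Phi$.

The posterior mean of $|q-q_n|$ is thus $O(n^{-1/2})$, and (2.4) gives $\Xi(\varepsilon,\tau_n,\lambda)=O(n^{-1/2})$. Apply this at $d$ values of $\lambda$ for which the $e_\lambda$ form a basis. By (2.6),

$$(2.7)\qquad \tau_n=O(n^{-1/2}).$$

Restrict $\Pi_n$ to the points $q(\tau/\sqrt n)$ with $|\tau|\le\log^2n$, and call the resulting measure $\pi_n(d\tau)$. Its density with respect to the rescaled $\sigma_n$ is $\exp\{(1-\varepsilon)|\tau|^2/2+o(1)\}$. Hence

$$(2.8)\qquad e^{-(1-\varepsilon)|\tau|^2/2}\,\pi_n(d\tau)\ \text{ has uniformly bounded mass on unit balls.}$$

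So $\pi_n\to\pi$ vaguely along a subsequence, and $\pi\ne0$ by (2.7).

*Step 3: the local equation.* Put $\kappa=1-\varepsilon/2$. Fix $\lambda\in N$ so small that $|\lambda|\le\varepsilon\eta$ and $H_\lambda-\kappa I$ is positive definite. Write $H=H_\lambda$ and $e=e_\lambda$. Normalize $\omega_1$ to equal $1$ at $(f(0),f(0))$, and put $\psi(\theta,t)=(\theta-t)\omega_1(\theta,t)$. Define

$$F(r)=\int\psi\Big(f(\tau/\sqrt n),\,T_1(r)+\frac{\gamma_1(r_\lambda)}n\Big)\exp\Big\{n\,r\cdot\log\frac{q(\tau/\sqrt n)}{q_0}\Big\}\,\pi_n(d\tau).$$

Let $Z(r)$ be the same integral without the factor $\psi$. We claim that, uniformly for $r\in\Delta$ with $r-r_\lambda=O(n^{-1/2}\log n)$,

$$(2.9)\qquad F(r)=o(1/n)\,Z(r)+O(n^{-3}).$$

If $nr$ is an integer vector, this follows from (2.1) and (2.4). Indeed, (2.2) with $q^*=q_0$ and $\mu=\lambda/\varepsilon$ shows that the discarded part of $\Pi_n$ contributes $O(n^{m/2}e^{-c'\log^4n})$.

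In general, $nr$ is a convex combination of count vectors at bounded distance from it. Over such distances $Z$ changes by a factor $1+o(1)$. Both $\psi$ and $\log(q/q_0)$ are $O(n^{-1/2}\log^2n)$, so the second derivatives of $F$ with respect to $nr$ are $O(n^{-3/2}\log^6n)Z$. Linear interpolation gives (2.9).

Take $r=r_\lambda+n^{-1/2}\,\partial q(0)\,y$, where $y\in\mathbb R^d$ and $|y|\le\log n$, and set

$$\varphi(y,\tau)=\exp(y'\tau-\tau'H\tau/2).$$

The exponential in $F$ is $\varphi$ to leading order, and $T_1(r)=f(0)+n^{-1/2}e'y+O(|y|^2/n)$. Expanding one order further in (2.9) gives, uniformly in $y$,

$$(2.10)\qquad \int\big\{e'(H\tau-y)+n^{-1/2}P(y,\tau)\big\}\varphi\,d\pi_n=o(n^{-1/2})\int\varphi\,d\pi_n+O(n^{-2}).$$

Here $P$ is a polynomial that depends on $\lambda$, but not on $n$ or on the prior. The Taylor remainders are $O(n^{-1}\log^Cn)\varphi$ and are included on the right.

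To find the Lebesgue integral of $P\varphi$, fix $y$ and replace $\pi_n$ by Lebesgue measure in $F$ and $Z$. The same expansion shows that $nF/Z$ tends to $\int P\varphi\,d\tau/\int\varphi\,d\tau$. This limit can also be read from (2.3). With $c_0=\partial_\theta\omega_1(f(0),f(0))$, we obtain

$$(2.11)\qquad \int P\varphi\,d\tau=\tilde\beta(\lambda)\int\varphi\,d\tau,\qquad \tilde\beta(\lambda)=\beta(\lambda)+c_0\nabla f(0)'e_\lambda-\gamma_1(r_\lambda).$$

*Step 4: the limit is flat.* By (2.8), we may pass to the limit in (2.10). Thus $\int e'(H\tau-y)\varphi\,d\pi=0$ for all $y$. Equivalently, the function

$$x\mapsto\int\exp\{-(\tau-x)'H(\tau-x)/2\}\,\pi(d\tau)$$

is constant in the direction $e$. By uniqueness of Laplace transforms, $\pi$ is invariant under translations in this direction. This step is a Gaussian case of the characterization of priors by linear posterior means (cf. [4]).

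The vectors $e_\lambda$ span $\mathbb R^d$, so $\pi$ is a positive multiple of Lebesgue measure.

*Step 5: comparing different $\lambda$.* Integrate (2.10) in $y$ against the centered normal law with covariance $H-\kappa I$. The integral of $\varphi$ is

$$\Gamma(\tau)=e^{-\kappa|\tau|^2/2},$$

which does not depend on $\lambda$. Since $e'(H\tau-y)\varphi=-e'\nabla_\tau\varphi$, the leading term integrates to $\kappa\,e'\tau\,\Gamma$.

The normal density times $\varphi\,e^{(1-\varepsilon)|\tau|^2/2}$ is a multiple of a nondegenerate Gaussian density in $(y,\tau)$, because $\kappa>1-\varepsilon$. So, by (2.8), the region $|y|>\log n$ contributes less than any power of $n$, and we may pass to the limit in the term containing $P$. Step 4 and (2.11) give

$$e_\lambda'a_n+\tilde\beta(\lambda)\to0,\qquad a_n=\kappa\sqrt n\int\tau\,\Gamma\,d\pi_n\Big/\int\Gamma\,d\pi .$$

The vectors $a_n$ do not depend on $\lambda$. They converge, since the $e_\lambda$ span $\mathbb R^d$. The theorem follows with $a=\lim a_n+c_0\nabla f(0)$. □

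2.4. *The $1/n$ gap and inadmissibility.* Let $b:\Phi\to\mathbb R^K$ be continuous, and put

$$\hat\theta_b(k)=T(k/n)+b(\hat q(k/n))/n.$$

The choice $b=0$ gives EL. Other choices give bias corrections computed from the EL weights.

THEOREM 2.2. *Let $q_0$ be rigid, let $U$ be a sufficiently small neighborhood of $q_0$ in $\Delta$, and put*

$$D_n=\inf_\Pi\ \max_{k/n\in U}|\delta_\Pi(k)-\hat\theta_b(k)|.$$

(a) *We have $0<\liminf nD_n\le\limsup nD_n<\infty$.*

(b) *For all large $n$, every estimator that equals $\hat\theta_b$ on the samples with $k/n\in U$ is inadmissible. It can be changed on these samples alone so that its risk increases nowhere on $\Phi$ and decreases strictly at every positive $q\in\Phi$.*

PROOF. (a) The upper bound follows from (2.3), applied to each coordinate of $\theta$. Indeed, by (2.1), the Bayes rule differs from the posterior mean by at most a constant times the posterior variance.

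If $\liminf nD_n=0$, Theorem 2.1 with $\gamma=b\circ\hat q$ gives $b_1(q_0)=\beta(\lambda)+a'e_\lambda$ for all small $\lambda$. This contradicts (S$^+$).

(b) We use the classical separation argument of [18] (cf. [2]). Fix $n$ with $D_n>0$. Let $\delta$ be the estimator, $R$ the risk and $\mathcal S$ the set of samples with $k/n\in U$. Fix a closed box containing $\Theta$ and the values of $\delta$. Let $\mathcal D$ be the compact convex set of estimators that take values in the box and agree with $\delta$ off $\mathcal S$.

Suppose that some $\delta'\ne\delta$ in $\mathcal D$ has $R(q,\delta')\le R(q,\delta)$ throughout $\Phi$. By strict convexity, $(\delta+\delta')/2$ then has the required properties.

Suppose that there is no such $\delta'$. For any $\zeta>0$, the convex inequalities

$$R(q_0,\delta')\le R(q_0,\delta)-\zeta,\qquad R(q,\delta')\le R(q,\delta)\quad(q\in\Phi)$$

then have no common solution in $\mathcal D$. By compactness, finitely many of them have none. The minimax theorem gives a finitely supported prior $\Pi$ and a number $w_0\in[0,\Pi\{q_0\}]$ such that

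$$\int\{R(q,\delta)-R(q,\delta')\}\,\Pi(dq)<w_0\zeta\qquad\text{for all }\delta'\in\mathcal D.$$

Taking $\delta'=\delta$ shows that $w_0>0$. Now take $\delta'=\delta_\Pi$ on $\mathcal S$. Strong convexity of the loss on the box yields

$$\sum_{x\in\mathcal S}\Pr\nolimits_{q_0}(x)\,|\delta(x)-\delta_\Pi(x)|^2\le C\zeta.$$

Letting $\zeta\to0$ gives $D_n=0$, a contradiction. □

EXAMPLE 2.1. Overidentification is essential in (a). Let $J=K=1$, and use squared error loss with $b=0$. Near a base point, $\Phi$ is open in $\Delta$, so $e$ and $\beta$ are functions of $\tau$ alone, and $e\ne0$. The transport equation $e'\nabla A=-\beta$ has a smooth local solution. By (2.3), $D_n=O(n^{-2})$.

2.5. *One known moment.* Let $v\in\mathbb R^m$, $m\ge3$, have distinct nonzero entries of both signs. Let $q_0$ be positive, with $q_0\cdot v=0$.

The function $z\mapsto\sum_iq_{0i}v_i^2/(v_i-z)$ has one simple zero between each pair of consecutive values of $v$. One of these zeros is $0$. Let $\mathcal Z$ be the set of the other $m-2$. For $z\in\mathcal Z$, put

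$$s^z=c_z\,\frac v{v-z},$$

where $c_z>0$ gives $s^z$ norm $1$ in $L^2(q_0)$.

We have $(v-z)s^z=c_zv$, and $s^z\perp v$ by the definition of $z$. It follows that $s^z\perp1$. It also follows that $s^z$ is an eigenvector, with eigenvalue $z$, of multiplication by $v$ compressed to $\{1,v\}^\perp$. The $s^z$ are therefore an orthonormal basis of this space, and

$$q(\tau)=q_0\Big(1+\sum_z\tau_zs^z\Big)$$

is a chart of the linear family $\{q:q\cdot v=0\}$.

LEMMA 2.2. *Let $f$ be a smooth function on this family, with $f_z=\partial f/\partial\tau_z(0)\ne0$ for every $z\in\mathcal Z$. Then (S$^+$) holds along $r_\lambda=q_0(1+\lambda v)$.*

PROOF. In this chart,

$$H_\lambda=\operatorname{diag}(1+\lambda z),\qquad (C_\lambda)_{zz'z''}=2\,r_\lambda\cdot(s^zs^{z'}s^{z''}).$$

The coordinates of $e_\lambda$ are $f_z/(1+\lambda z)$. They have distinct simple poles, so together with $1$ they are independent.

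The function $\beta$ has a double pole at $\lambda=-1/z$, since at that point

$$(1+\lambda z)^2\beta(\lambda)\to f_z\sum_iq_{0i}\Big(1-\frac{v_i}z\Big)(s_i^z)^3=-\frac{f_zc_z}{z}\sum_iq_{0i}v_i(s_i^z)^2=-f_zc_z\ne0.\qquad\square$$

THEOREM 2.3. *Let $u_i(\theta)=(g_i-\theta,\,v_i)$, where $v$ has $m\ge3$ distinct nonzero entries of both signs, and $\Theta$ is an interval containing the values of $g$ in its interior. If $g$ is not an affine function of $v$, then there is a rigid base point. In particular, the EL estimator of $\mathrm E\,g(X)$ is inadmissible for all large $n$.*

If $g$ is affine in $v$, then $\theta$ is constant on the model and there is nothing to estimate.

PROOF. Each zero $z$, and each $f_z=q_0\cdot(gs^z)$, is an analytic function of the positive point $q_0\in\Phi$. Suppose that one $f_z$ vanishes identically. Fix a value $z$ of that zero. The linear form $q\cdot\{gv/(v-z)\}$ then vanishes on a nonempty open part of the subspace

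$$\{q:\ q\cdot v=0,\ \ q\cdot(v^2/(v-z))=0\}.$$

So $gv/(v-z)$ is a linear combination of $v$ and $v^2/(v-z)$. This makes $g$ affine in $v$. Hence we can choose $q_0$ with every $f_z\ne0$, and Lemma 2.2 gives (S$^+$).

To check (F), center $g$ so that $\theta_0=0$, and let $q$ satisfy the hypothesis of (F). Since $T$ is analytic, $T(q_0+tqv)=0$ for small $t$. The EL weights are $(q_0+tqv)/(1+\lambda(t)v)$, where $\lambda'(0)=q\cdot v^2/q_0\cdot v^2\ne0$. For $h\in\mathbb R^m$, put

$$A_h(z)=\sum_i\frac{q_{0i}h_i}{v_i-z},\qquad B_h(z)=\sum_i\frac{q_iv_ih_i}{v_i-z}.$$

At $z=-1/\lambda(t)$ we have $A_v+tB_v=A_g+tB_g=0$. Thus $A_gB_v=A_vB_g$ identically.

For $z\in\mathcal Z$, we have $A_v(z)=0$ and $A_g(z)=f_z/(c_zz)\ne0$, so $B_v(z)=0$. Also $B_v(0)=q\cdot v=0$. These $m-1$ zeros determine $B_v$ up to a factor, so it is proportional to $\sum_iq_{0i}v_i^2/(v_i-z)$. Comparing residues gives $q=q_0$. □

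2.6. *Generic estimating equations.*

THEOREM 2.4. *Let $J>K$, and let $\theta_0$ be interior to $\Theta$. Fix the derivatives of orders one to three of $u_1,\dots,u_m$ at $\theta_0$. There is a Lebesgue-null set $\mathcal N\subset\mathbb R^{mJ}$, depending only on these derivatives, with the following property. Suppose that (I) holds, that $0$ is interior to the convex hull of the $u_i(\theta_0)$, and that $(u_i(\theta_0))_{i\le m}\notin\mathcal N$. Then almost every $q_0\in\Phi(\theta_0)$ is rigid, and the conclusions of Theorem 2.2 hold.*

PROOF. The hypotheses force $m\ge J+1$. Write $G(w)=\sum_iw_i\,\partial_\theta u_i(\theta_0)$ for any vector $w$. By (I), we may order the equations so that the first $K$ rows of $G(q)$ form an invertible matrix for generic $q\in\Delta$. Consider

$$\mathcal M=\Big\{(q_0,u)\in\Delta\times\mathbb R^{mJ}:q_0\text{ positive},\ \sum_iq_{0i}u_i=0\Big\}.$$

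This is a connected analytic manifold of dimension $(m-1)(J+1)$. Call a property *generic* if it holds off a semialgebraic subset of $\mathcal M$ of smaller dimension. For almost every $u$, the fiber of such a subset has dimension less than $m-1-J=\dim\Phi(\theta_0)$. It is therefore enough to derive (S$^+$) and (F) from generic properties.

The following properties are plainly generic, and we assume them.

- Any $J$ of the $u_i$ are independent, and so are any $J+1$ of the $(1,u_i)$.
- The matrix $G(q_0)$ has rank $K$, and no $u_i$ lies in its range.
- No sum $\sum_{i\in S}q_{0i}u_i$ over a nonempty proper subset $S$ vanishes.

*Step 1: (S$^+$) is generic.* Use $d$ linear functions of $q-q_0$ as a chart, and parametrize $N$ by its last $p$ coordinates. By implicit differentiation, $e_\lambda$ and $\beta(\lambda)$ are rational in $\lambda$, $q_0$, $u$ and the derivatives. Condition (S$^+$) says that the determinant of the values of the $d+2$ functions, at some $d+2$ points $\lambda$, is nonzero. It thus suffices to find one point of $\mathcal M$ where (S$^+$) holds. This point need not have the three properties above.

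First replace the derivatives of the last $p$ equations by zero. The model is then locally the linear family defined by these equations. Choose a positive $q_0$ for which the first $K$ rows of $G(q_0)$ are invertible.

Let $p-1$ of the last equations say that $q/q_0$ is constant on the first $p$ cells. Let the remaining one be $q\cdot v=0$, where $q_0\cdot v=0$ and $v$ is constant on these $p$ cells. Merge the $p$ cells, and choose $v$ with distinct nonzero values on the resulting $m-p+1\ge3$ cells.

Since $d\ge K$, the values of the first $K$ estimating functions can be chosen so that $\partial_\tau\theta$ has rank $K$ and every $f_z$ is nonzero. Then $\Omega$ is nonsingular. Lemma 2.2 gives (S$^+$) already on a line in $N$.

By continuity, (S$^+$) persists when the last $p$ equations have their actual derivatives multiplied by a small $s\ne0$. Dividing these equations by $s$ leaves the model unchanged and restores the actual derivatives. This gives the required point.

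*Step 2: other stationary points.* Generically, there are no real $w$ and $\lambda\ne0$ with

$$(2.12)\qquad w(1+\lambda'u)=q_0,\qquad\sum_iw_iu_i=0,\qquad\lambda'G(w)=0.$$

To see this, count dimensions. Any solution has $\sum w_i=1$, $w\ne q_0$ and all $w_i\ne0$. The pairs $(w,\lambda)$ satisfying the last equation form a set of dimension at most $m+J-2$.

Given such a pair, $q_0\cdot\lambda'u=0$ becomes $\sum_i(q_{0i}-w_i)^2/w_i=0$. Since $m\ge3$, this confines $q_0$ to dimension at most $m-2$.

The vector $\lambda'u$ is then determined. In a basis of $\mathbb R^J$ containing $\lambda$, each of the other $J-1$ columns of $u$ is orthogonal to both $q_0$ and $w$. The total dimension is at most

$$(m+J-2)+(m-2)+(J-1)(m-2)=\dim\mathcal M-1.$$

*Step 3: parallel flats.* Generically, there is no $q\in\Delta\setminus\{q_0\}$, with $\sum q_iu_i=0$ and $G(q)$ of rank $K$, such that

$$(2.13)\qquad\text{for every }\nu\in N\text{ there is }\mu\text{ with }\mu'G(q)=0\text{ and }q\,\mu'u=q_0\,\nu'u.$$

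For such a $q$, the ratio $\rho=q/q_0$ takes at least three values, since otherwise a proper partial sum of the $q_{0i}u_i$ would vanish. For $\nu$ in a dense open subset of $N$, all $\nu'u_i$ are nonzero. Then $\mu$ and $\nu$ are independent, because $\rho$ is not constant.

Count the resulting tuples $(q_0,q,\nu,\mu,u)$. The first four entries have dimension at most $2(m-1)+2p$. Given them, $u$ satisfies the $m+2J$ linear equations

$$(\rho_i\mu-\nu)'u_i=0\quad(1\le i\le m),\qquad\sum_iq_{0i}u_i=\sum_iq_iu_i=0.$$

A linear relation among these equations is given by vectors $\alpha_0,\alpha_1$ such that $\alpha_0+\rho_i\alpha_1$ is a multiple of $\rho_i\mu-\nu$ for every $i$. The quadratic polynomial $(\alpha_0+t\alpha_1)\wedge(t\mu-\nu)$ then has three zeros, and so vanishes identically. Hence $(\alpha_0,\alpha_1)$ is a multiple of $(-\nu,\mu)$.

The equations thus have rank $m+2J-1$, and the tuples have dimension at most $\dim\mathcal M+p-K$. Over each exceptional $(q_0,u)$ they have dimension at least $p$. So the exceptional set has codimension at least $K$.

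*Step 4: (F) follows.* Let $q$ satisfy the hypothesis of (F). Take $\mu\in N_q\setminus\{0\}$, and put $z=q\,\mu'u$. The support of $q$ has at least $J+1$ points, so

$$(2.14)\qquad z\cdot\mu'u=q\cdot(\mu'u)^2>0.$$

For $(r,\theta)$ near $(q_0,\theta_0)$, the equations $w(1+\lambda'u(\theta))=r$ and $\sum w_iu_i(\theta)=0$ have a unique smooth solution near $(q_0,0)$. At $\theta=T(r)$ it satisfies the first-order condition $\lambda'G(w,\theta)=0$. At $\theta=\theta_0$, therefore, $\lambda'G(w)=O(|T(r)-\theta_0|)$.

Along the line $r=q_0+tz$, this last function is analytic in $t$ and vanishes to infinite order. Hence

$$(2.15)\qquad \lambda(t)'G(w(t))\equiv0.$$

Let $W=\{w\in\mathbb C^m:\sum w_iu_i=0\}$, and let $V$ be the space of complex vectors $\ell=\alpha+\lambda'u$. A nonzero $w\in W$ has at least $J+1$ nonzero entries, and a nonzero $\ell\in V$ has at most $J$ zeros. So $(w,\ell)\mapsto w\ell$ defines a morphism

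$$\mathbb P(W)\times\mathbb P(V)\to\mathbb P^{m-1}.$$

It is a local isomorphism at $(q_0,1)$, because $\Omega$ is nonsingular.

Let $\mathcal C$ be the irreducible curve through $(q_0,1)$ that lies over our line. By (2.15), $\lambda'G(w)=0$ on all of $\mathcal C$. The morphism is bilinear, so the degree of $\mathcal C$ over the line is $d_1+d_2$, where $d_1$ and $d_2$ are the degrees on $\mathcal C$ of the hyperplane classes of the two factors. Each $d_j$ is positive unless the corresponding projection is constant.

Consider a point of $\mathcal C$ over $q_0$, scaled so that $w\ell=q_0$. Summing gives $\alpha\sum w_i=1$, so we may take $\alpha=\sum w_i=1$. Then

$$\sum_iq_{0i}\,\ell_i/\bar\ell_i=\sum_i\bar w_i\ell_i=1.$$

Each $\ell_i/\bar\ell_i$ has modulus one, so $\ell$ and $w$ are real. (Reality of such critical points is due to Varchenko [19].) By Step 2, the point is $(q_0,1)$.

It follows that $d_1+d_2=1$, and either $\ell$ or $w$ is constant on $\mathcal C$. If $\ell$ is constant, then $z\in W$, contrary to (2.14). Hence $w\equiv q_0$. This means that $q\,\mu'u=q_0\,\nu'u$ for some $\nu$, and $\nu\in N$ by (2.15).

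The map $\mu\mapsto\nu$ from $N_q$ to $N$ is linear, and it is injective by (2.14). Both spaces have dimension $p$, so it is onto. Thus (2.13) holds, and Step 3 gives $q=q_0$. □

EXAMPLE 2.2. Let $X$ take $m$ values in $\mathbb R^J$, and let the model be $\mathrm EX=h(\theta)$, where $h$ is a smooth injective immersion and $K<J$. This includes a common mean of several measurements, and any smooth relation $\mathrm EX^{(2)}=h_2(\mathrm EX^{(1)})$ between two means. Condition (I) holds, and the derivatives of $u(x,\theta)=x-h(\theta)$ do not depend on the support.

Apply Theorem 2.4 to a countable dense set of values $\theta_0$. For almost every support such that the interior of its convex hull meets $h(\operatorname{int}\Theta)$, the EL estimator of $\theta$ is inadmissible for all large $n$.
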